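# Entropy limits the history functions of bosonic quantum reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bosonic reservoir with selective number-dependent arbitrary phase (SNAP) encoding and second-moment readout couples at most two input times. It therefore cannot recover a three-time product of independent inputs. Forecasting data are dependent, however, and dependence can remove this restriction completely. Here we show that the restriction survives whenever the source has positive Kolmogorov–Sinai entropy. For every stationary ergodic source and readout order $q$, the products of $q+1$ standardized inputs in a long window have average squared error at least $\kappa^{q+1}-o(1)$, where $\kappa$ is the fraction of input variance outside the zero-entropy factor. The bound is uniform over the number of modes, the memory length and the encoding, which may itself depend on the entire history. The constant is optimal for $q\ge2$. For every SNAP encoding, we also determine the supremum of the entropy rates at which all functions of an $L$-step window can be read with order $\gamma L$. Both results follow from one capacity inequality.

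## 1. Introduction

Quantum reservoir computing drives a fixed quantum system with a time series and trains a classical readout of its observables [1]. Its expressive power is commonly measured by the capacity to reproduce functions of past inputs [2]. Linear memories, classical or bosonic, become universal when both their size and the degree of the readout may grow [3–5]. High-order moments are costly to measure, so it matters whether more memory can replace a higher readout order.

Zhang, Wu, Gao and Wang [6] identified the candidate space $\mathcal D_\infty$ that contains all linear readouts of the first and second moments of a SNAP reservoir. They proved that $u_tu_{t-1}u_{t-2}$ is orthogonal to this space for independent uniform inputs. Their forecasting experiments use chaotic and measured series, to which that proof does not apply. Nokkala, Centrone and Arzani [7] bounded the capacity of linear reservoirs under independent inputs when either the preprocessing or the reservoir has memory, leaving the combined case for future work. Polynomial descriptions of the moments of linear optical networks appear in Refs. [8,9]. Such descriptions list the available products, but do not determine what infinitely many of them can approximate on a dependent source.

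In ergodic theory, positive entropy implies infinite spectral multiplicity [10], a result since extended to general groups [11]. The delays of finitely many functions then cannot span all history functions, which settles nonuniversality at order one. At order two, each time gap supplies a new function, and the multiplicity argument no longer applies.

Here we ask for which dependent sources the restriction of Ref. [6] persists. We prove that positive entropy suffices at every order, with an optimal error constant and without smoothness or mixing assumptions. The result allows memory in both the encoding and the reservoir. We then determine how fast the readout order must grow with the window. To our knowledge, no earlier lower bound covers general dependent sources with unlimited memory at order two or higher.

The proof multiplies readouts taken at many times and counts the dimension of their products. This counting idea comes from the arithmetic lower bounds of Shoup and Smolensky [12] and Raz [13]. Rank bounds on time-ordered products also occur in the algebraic approach to dynamical entropy [14], and one step adapts Nayak's bound on state discrimination [15]. We extend the count to approximate readouts of dependent inputs and combine it with martingale approximation [16].

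## 2. Dependent inputs and readable history functions

### 2.1 Readouts of bounded order

A *source* is a nonconstant stationary ergodic process $(u_t)_{t\in\mathbb Z}$ with law $P$ and values in a compact interval $I$. Let $T$ be the shift on trajectories, and write $g_t=g\circ T^t$ for a function $g$ of the trajectory. The norm $\|\cdot\|_2$ is that of $L^2(P)$, the norm $|\cdot|$ is Euclidean, and logarithms are natural.

The SNAP encoding of Ref. [6] prepares one fresh mode at each step in the state
$$
|\psi(u_t)\rangle=\sum_{n=0}^{d_{\mathrm F}-1}c_ne^{i\lambda_nu_t}|n\rangle .
$$
Our lower bounds allow more. An *encoding with $r$ ports* prepares $r$ fresh modes in a product state. Each factor is supported on a fixed finite set of Fock levels and is an arbitrary measurable function of the trajectory shifted by $T^t$. This includes nonlinear preprocessing with memory. It also includes feedback of expectation values to the input whenever the closed loop has a stationary response.

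The memory is any finite passive network
$$
\hat{\boldsymbol b}_t=A\hat{\boldsymbol b}_{t-1}+B\hat{\boldsymbol a}_t+E\hat{\boldsymbol v}_t,\qquad \operatorname{spr}(A)<1, \tag{1}
$$
where $\hat{\boldsymbol a}_t$ collects the input modes and $\hat{\boldsymbol v}_t$ collects fresh vacuum modes. An *order-$q$ readout* is a real polynomial in the stationary memory moments such that the moment orders in each monomial sum to at most $q$. The readouts of the SNAP hopping chain in Ref. [6] have order two.

The real and imaginary parts of the input moments $\langle\hat a^{\dagger k}\hat a^l\rangle$ at time zero are called *generators* of *weight* $k+l$. Weights add under multiplication and are unchanged by time shifts. Let $\mathcal D^{(q)}$ be the $L^2(P)$ closure of the polynomials of weight at most $q$ in all time-shifted generators, and let $\Pi_q$ be the orthogonal projection onto it. We allow future times as well, which only strengthens the lower bounds. In particular, $\mathcal D_\infty\subseteq\mathcal D^{(2)}$.

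Let $\mathcal A_n$ be the space of polynomials of weight at most $n$ in the generators at time zero, and put $\mathcal A_{-1}=\{0\}$. The encoding enters our bounds through the series
$$
Z(x)=\sum_{n\ge0}\left(\dim\mathcal A_n-\dim\mathcal A_{n-1}\right)x^n,\qquad 0<x<1 .
$$

**Lemma 1. Candidate functions at order $q$.** Every order-$q$ readout belongs to $\mathcal D^{(q)}$. The polynomials of weight at most $q$ involving $n$ specified times span a space of dimension at most $Z(x)^nx^{-q}$. The series $Z$ converges on $(0,1)$, and $\log Z(x)\le5rx$ for $x\le1/4$.

Distance from $\mathcal D^{(q)}$ is therefore an error that no choice of modes, couplings or readout weights can reduce. Conversely, a delay line stores the last $L$ input states unchanged. Its order-$q$ readouts include every polynomial of weight at most $q$ on that window.

### 2.2 What dependence can change

Three examples show why the orthogonality argument does not extend. In the binary examples, take a SNAP encoding whose first moment differs at $0$ and $1$, so that $u_t$ is a polynomial of weight one.

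First, the restriction can vanish. Let $u_t=\mathbf 1_{[0,\alpha)}(\theta+t\alpha \bmod 1)$, with $\alpha\in(0,1)$ irrational and $\theta$ uniform. The averages $L^{-1}\sum_{k=0}^{L-1}e^{2\pi ink\alpha}u_{-k}$ converge to $e^{2\pi in\theta}$ times the $n$th Fourier coefficient of $\mathbf 1_{[0,\alpha)}$. That coefficient is never zero, so $\mathcal D_\infty=L^2(P)$.

Second, mixing alone gives no bound that is uniform over encodings. Ornstein's rank-one systems are mixing and have simple spectrum [17], so the shifts of one complex function span a dense subspace. A bounded truncation of that function approximates any finite list of targets to any given accuracy. A small multiple of the truncation is the first moment of a two-level state, so one port and order one suffice.

Third, no fixed window works for all sources of positive entropy. Let the gaps between successive ones in a binary source be independently $L$ or $L+1$. The entropy is positive, yet every function of $L$ consecutive inputs is affine in them.

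## 3. Entropy and candidate-function error

### 3.1 A capacity inequality

Let $s_t$ be a finite-valued Borel function of $u_t$, and put $\mathcal F_t=\sigma(s_j:j\le t)$. This quantized past is only a tool of the analysis. The reservoir still receives the exact inputs. For a target $Y$ with finitely many real coordinates $Y^j$, define its total capacity by
$$
C_q(Y)=\sum_j\|\Pi_qY^j\|_2^2 .
$$

**Lemma 2. Capacity inequality.** Suppose that $Y$ is $\mathcal F_0$-measurable, $|Y|\le1$, and
$$
\mathbb E[YY^\top\mid\mathcal F_{-L}]\preceq\eta\,\mathrm{Id}
$$
almost surely, where $L\ge1$ and $\eta>0$. Then for all $\tau>0$ and $0<x<1$,
$$
C_q(Y)\log(1+\tau)\le L\log Z(x)+\log\left(1+\tau\eta x^{-q}\right). \tag{2}
$$
In particular, for every encoding with $r$ ports,
$$
C_q(Y)\le9\left[\eta\,(rL)^q\right]^{1/(q+1)}. \tag{3}
$$

The hypothesis says that the target remains spread over about $1/\eta$ directions after the quantized past is known. The generators inside the window supply on the order of $(rL)^q$ functions. By Eq. (3), the capacity is small when the first number greatly exceeds the second, however many other times the readout uses. Appendix A.2 gives the proof.

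### 3.2 Products of delayed inputs

Fix $q\ge1$. Let $K=\{k_0<\dots<k_q\}$ range over the $(q+1)$-element subsets of $\{0,\dots,L-1\}$, and let $\operatorname{avg}_K$ denote the uniform average.

**Lemma 3. Products of innovations.** Let $e^0,\dots,e^q$ be $\mathcal F_0$-measurable, with $|e^i|\le1$ and $\mathbb E[e^i\mid\mathcal F_{-1}]=0$. For every encoding with $r$ ports,
$$
\operatorname{avg}_K\Big\|\Pi_q\prod_{i=0}^qe^i_{-k_i}\Big\|_2^2
\le9\left[\frac{(rL)^q}{\binom{L}{q+1}}\right]^{1/(q+1)}.
$$

To pass from innovations to the inputs themselves, we use the Pinsker algebra $\mathcal P$, the largest shift-invariant $\sigma$-algebra of zero entropy. We need two standard facts [18]. It contains the remote past $\bigcap_t\mathcal F_t$ of every finite-valued process, and it is independent of every factor generated by an independent process.

Let $f$ be $u_0$ standardized to mean zero and variance one, and set
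$$
\kappa=\|f-\mathbb E[f\mid\mathcal P]\|_2^2 .
$$
The shifts of $f$ generate the source, so $\kappa>0$ exactly when the source has positive Kolmogorov–Sinai entropy. A *Kolmogorov source* has trivial $\mathcal P$, and hence $\kappa=1$. Examples include independent inputs, mixing finite Markov chains, and nonconstant observations of the fully chaotic logistic map.

The natural extensions of the three-time target of Ref. [6] are $Y_K=\prod_{k\in K}f_{-k}$. Their smallest average error under a shared encoding is
$$
\mathcal E_q(L,r)=\inf\ \operatorname{avg}_K\|Y_K-\Pi_qY_K\|_2^2 ,
$$
where the infimum runs over all encodings with at most $r$ ports. Each target may use its own network and readout.

**Theorem 1. Error floor at positive entropy.** For every source, every $q\ge1$, and positive integers $r_L=o(L^{1/q})$,
$$
\liminf_{L\to\infty}\mathcal E_q(L,r_L)\ge\kappa^{q+1}. \tag{4}
$$
For a Kolmogorov source, $\mathcal E_q(L,r_L)\to1$ and $\operatorname{avg}_K\|\Pi_qY_K\|_2^2\to0$ uniformly over these encodings. For every $q\ge2$ and every $\kappa\in(0,1]$, some source with this value of $\kappa$ satisfies $\mathcal E_q(L,1)\to\kappa^{q+1}$.

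Thus, on every source of positive entropy, each second-moment SNAP encoding misses some three-time product by a squared error of at least $\kappa^3-\varepsilon$, for any $\varepsilon>0$. The window in which such a product occurs depends only on the source and on $\varepsilon$. On a Kolmogorov source, the best readout is asymptotically no better than the zero prediction for all but a vanishing fraction of the triples. The proof is in Appendices A.3 and A.4.

### 3.3 One-step forecasting of a deterministic source

The restriction also affects forecasts that have no irreducible error.

**Corollary 1. A predictable target that cannot be read.** Let $u_{t+1}=1-2u_t^2$ have its invariant arcsine law. Divide $[-1,1]$ into $2^L$ intervals of equal probability, and let $Y$ be the indicator vector of the interval containing $u_{t+1}$. Although $Y$ is a function of $u_t$, every vector $\widehat Y$ of order-$q$ readouts of an $r$-port encoding satisfies
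$$
\mathbb E|Y-\widehat Y|^2\ge1-9\left[2^{-L}(rL)^q\right]^{1/(q+1)}.
$$

The best constant forecast has error $1-2^{-L}$. At fixed $q$ and $r$, the gain from unlimited memory therefore vanishes as the forecast resolution increases.

## 4. Readout order for growing windows

We next let the order grow with the window. Let $h$ be the entropy rate of $(s_t)$, let $W=(s_{1-L},\dots,s_0)$, and define
$$
C_{q,L}=\sum_a\|\Pi_q\mathbf 1_{\{W=a\}}\|_2^2\in[0,1].
$$
This is the expected capacity for a target that assigns an independent random sign to each word. It equals one exactly when every function of $W$ belongs to $\mathcal D^{(q)}$. For a fixed encoding, put
$$
G(\gamma)=\inf_{0<x<1}\left[\log Z(x)-\gamma\log x\right],\qquad\gamma\ge0 .
$$
The function $G$ is finite, concave and nondecreasing, and $G(0)=0$.

**Theorem 2. Entropy readable at a given order per step.**

(a) Fix a source, a quantization and an encoding. If $q_L/L\to\gamma<\infty$, then $c=\limsup_LC_{q_L,L}$ satisfies
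$$
ch\le G(c\gamma). \tag{5}
$$
In particular, $C_{q_L,L}\to1$ requires $h\le G(\gamma)$. If $h>0$ and $q_L=o(L)$, then $C_{q_L,L}\to0$.

(b) Fix a SNAP encoding whose density operator is not constant on $I$. For every $\gamma>0$ and $0\le h_0<G(\gamma)$, there is a finite-alphabet source of entropy rate greater than $h_0$ such that, with $s_t=u_t$, we have $C_{\lfloor\gamma L\rfloor,L}=1$ for all large $L$. A delay line with $L$ modes realizes the required readouts.

Hence $G(\gamma)$ is exactly the supremum of the entropy rates that a SNAP encoding can read at order $\gamma$ per step. For an equally spaced spectrum with a nonconstant first moment, $\mathcal A_n$ consists of the trigonometric polynomials of degree at most $n$ in the level spacing times $u$. Then
$$
Z(x)=\frac{1+x}{1-x},\qquad G(\gamma)=\operatorname{arsinh}\gamma+\gamma\operatorname{arsinh}(1/\gamma).
$$
Changing the spectrum can enlarge $G$, but only within a universal limit. Taking $x=\gamma/5$ in Lemma 1 gives $G(\gamma)\le\gamma\log(5e/\gamma)$ for every one-port encoding and $0<\gamma\le5/4$.

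**Corollary 2. Sublinear order characterizes zero entropy.** Suppose that a finite-alphabet source is SNAP encoded, with distinct letters giving distinct density operators, and take $s_t=u_t$. There are orders $q_L=o(L)$ with $C_{q_L,L}\to1$ if and only if $h=0$.

Appendix A.5 proves both statements.

## 5. Conclusion and Discussion

The interaction-order restriction of SNAP reservoirs does not require independent inputs. It holds on every source of positive entropy, and neither unlimited memory nor preprocessing through a fixed number of ports removes it. Reading all functions of a window requires an order at least proportional to its length. These bounds assume exact expectation values, so additional measurement shots cannot overcome them. Nonlinear interactions inside the memory and input-dependent propagation lie outside Eq. (1) and are not covered.

The results concern families of targets, and an individual point forecast can still be easy. For the source of Corollary 1, $u_{t+1}$ is itself an order-two readout if the encoded first moment is proportional to $u_t$. Applying Theorem 1 to a particular system, such as Mackey–Glass, requires its entropy to be positive, which we do not establish here. We also leave open whether every zero-entropy source admits an encoding with $\mathcal D^{(2)}=L^2(P)$.

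## References

1. K. Fujii and K. Nakajima, Harnessing disordered-ensemble quantum dynamics for machine learning, *Phys. Rev. Applied* **8**, 024030 (2017).
2. J. Dambre, D. Verstraeten, B. Schrauwen and S. Massar, Information processing capacity of dynamical systems, *Sci. Rep.* **2**, 514 (2012).
3. S. Boyd and L. O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, *IEEE Trans. Circuits Syst.* **32**, 1150 (1985).
4. L. Gonon and J.-P. Ortega, Reservoir computing universality with stochastic inputs, *IEEE Trans. Neural Netw. Learn. Syst.* **31**, 100 (2020).
5. J. Nokkala et al., Gaussian states of continuous-variable quantum systems provide universal and versatile reservoir computing, *Commun. Phys.* **4**, 53 (2021).
6. L.-F. Zhang, Y. Wu, Y.-P. Gao and C. Wang, Task-aligned bosonic quantum reservoir computing with SNAP encoding, arXiv:2611.35726.
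7. J. Nokkala, F. Centrone and F. Arzani, A hidden bottleneck in classical and quantum linear reservoir computing, arXiv:2605.29071.
8. D. Soh, Computational superiority of non-Markovian Kerr feedback in continuous-variable quantum reservoir computing, arXiv:2606.06689.
9. Y. Zhang, T. Zhou, Y. Jiang, T. Chen and H. Tang, An exact polynomial task–risk bridge for time-multiplexed photonic quantum reservoirs, arXiv:2609.35243.
10. V. A. Rokhlin, Lectures on the entropy theory of measure-preserving transformations, *Russian Math. Surveys* **22**(5), 1 (1967).
11. B. Seward, The Koopman representation and positive Rokhlin entropy, arXiv:1804.05270.
12. V. Shoup and R. Smolensky, Lower bounds for polynomial evaluation and interpolation problems, *Comput. Complexity* **6**, 301 (1996/97).
13. R. Raz, Elusive functions and lower bounds for arithmetic circuits, *Theory Comput.* **6**, 135 (2010).
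14. R. Alicki, J. Andries, M. Fannes and P. Tuyls, An algebraic approach to the Kolmogorov–Sinai entropy, *Rev. Math. Phys.* **8**, 167 (1996).
15. A. Nayak, Optimal lower bounds for quantum automata and random access codes, *Proc. 40th FOCS*, 369 (1999).
16. M. I. Gordin, The central limit theorem for stationary processes, *Soviet Math. Dokl.* **10**, 1174 (1969).
17. A. Kanigowski and M. Lemańczyk, Spectral theory of dynamical systems, arXiv:2006.11616.
18. E. Glasner, *Ergodic Theory via Joinings* (AMS, 2003), Chapter 18.
19. H. Buhrman, R. Cleve, R. de Wolf and C. Zalka, Bounds for small-error and zero-error quantum algorithms, *Proc. 40th FOCS*, 358 (1999).

## Appendix A. Derivations and proofs

### A.1 Moment expansion and dimension count

We first prove Lemma 1. Iterating Eq. (1) expresses $\hat{\boldsymbol b}_t$ as $\sum_{k\ge0}A^kB\hat{\boldsymbol a}_{t-k}$ plus vacuum terms, which do not contribute to normally ordered moments. Given the trajectory, the input modes are in a product state. A normally ordered memory moment of order $n$ is thus a sum of products of input moments of total weight $n$. The sum converges uniformly because the input moments are bounded and $\sum_k\|A^kB\|<\infty$. Other operator orderings add only lower-order moments. Multiplying these expansions shows that every order-$q$ readout lies in $\mathcal D^{(q)}$.

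Choose a basis $g^0=1,g^1,\dots$ of $\bigcup_n\mathcal A_n$, with weights $0=n_0\le n_1\le\cdots$, such that the elements of weight at most $n$ form a basis of $\mathcal A_n$. Then $Z(x)=\sum_jx^{n_j}$. On $n$ specified times, the polynomials of weight at most $q$ are spanned by the products $\prod_tg^{j_t}_t$ with $\sum_tn_{j_t}\le q$. Their number is at most
$$
\sum_{(j_t)}x^{\sum_tn_{j_t}-q}=Z(x)^nx^{-q}.
$$

The moments indexed by $(k,l)$ and $(l,k)$ are conjugate, so at most $r(n+1)$ real generators of weight $n$ are needed. Bounding $\dim\mathcal A_n$ by the number of monomials in $Z(x)=(1-x)\sum_n(\dim\mathcal A_n)x^n$ gives $Z(x)\le\prod_{n\ge1}(1-x^n)^{-r(n+1)}$. Hence
$$
\log Z(x)\le\frac r{1-x}\sum_{n\ge1}(n+1)x^n=\frac{rx(2-x)}{(1-x)^3}.
$$
This is finite for $x<1$ and at most $5rx$ for $x\le1/4$. ∎

### A.2 Tensor products over successive windows

We prove Lemma 2 and Corollary 1. Write $C=C_q(Y)$, and assume $C>0$.

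**Reduction to an overlap.** For a vector $\phi$ of polynomials of weight at most $q$, define
$$
\pi=\frac{\langle Y,\phi\rangle^2}{|\phi|^2}\in[0,1],
$$
with $\pi=0$ where $\phi=0$. Cauchy–Schwarz gives $(\mathbb E\langle Y,\phi\rangle)^2\le\mathbb E\pi\cdot\mathbb E|\phi|^2$. As $\phi\to\Pi_qY$ in $L^2$, both $\mathbb E\langle Y,\phi\rangle$ and $\mathbb E|\phi|^2$ tend to $C$, so $\liminf\mathbb E\pi\ge C$. It suffices to prove Eq. (2) with $\mathbb E\pi$ in place of $C$ for each fixed $\phi$. Such a $\phi$ involves only times in some finite interval $[-R,R]$.

**The readout subspace.** Fix $M\ge1$ and put $n=ML+2R$. For $S\subseteq\{1,\dots,M\}$, set
$$
\Phi_S=\bigotimes_{i\in S}\phi_{iL},\qquad \Psi_S=\bigotimes_{i\in S}Y_{iL}.
$$
Each coordinate of $\Phi_S$ is a polynomial of weight at most $q|S|$ on a common set of at most $n$ times. Expand the coordinates in a basis of these polynomials. This writes $\Phi_S$ as a combination of deterministic vectors with random coefficients. By Lemma 1, $\Phi_S$ always lies in a deterministic subspace $V_S$ with
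$$
\dim V_S\le Z(x)^nx^{-q|S|}.
$$
Let $Q_S$ be the orthogonal projection onto $V_S$. Where $\Phi_S\ne0$,
$$
\prod_{i\in S}\pi_{iL}=\frac{\langle\Psi_S,\Phi_S\rangle^2}{|\Phi_S|^2}\le|Q_S\Psi_S|^2 .
$$
Where $\Phi_S=0$, the product on the left vanishes and the bound still holds.

**The target covariance.** Let $i$ be the largest element of $S$, and put $S'=S\setminus\{i\}$. The positive semidefinite matrix $\Psi_{S'}\Psi_{S'}^\top$ is $\mathcal F_{(i-1)L}$-measurable. Conditioning on this algebra gives
$$
\mathbb E[\Psi_S\Psi_S^\top]\preceq\eta\,\mathbb E[\Psi_{S'}\Psi_{S'}^\top]\otimes\mathrm{Id}.
$$
By induction, $\mathbb E[\Psi_S\Psi_S^\top]\preceq\eta^{|S|}\mathrm{Id}$. Taking the trace against $Q_S$ yields
$$
\mathbb E\prod_{i\in S}\pi_{iL}\le Z(x)^n(\eta x^{-q})^{|S|}. \tag{A1}
$$
This also holds for empty $S$, since $Z\ge1$.

**Summation.** Multiply Eq. (A1) by $\tau^{|S|}$ and sum over $S$ to obtain
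$$
\mathbb E\prod_{i=1}^M(1+\tau\pi_{iL})\le Z(x)^n(1+\tau\eta x^{-q})^M .
$$
By Jensen's inequality and stationarity, the logarithm of the left side is at least $M\,\mathbb E\log(1+\tau\pi)$. Concavity gives $\log(1+\tau\pi)\ge\pi\log(1+\tau)$. Divide by $M$ and let $M\to\infty$. Since $n/M\to L$, the range $R$ disappears and Eq. (2) follows.

For Eq. (3), put $\delta=[\eta(rL)^q]^{1/(q+1)}$. We may assume $\delta\le1/4$, since $C\le1$. With $x=\delta/(rL)$ we have $\eta x^{-q}=\delta$. Taking $\tau=1$ gives $C\log2\le5\delta+\delta$, and $6/\log2<9$. ∎

For Corollary 1, the substitution $u=-\cos(\pi y)$, where $\pi$ is now the usual constant, turns the source into the tent map with uniform measure on $[0,1]$. The signs $s_t$ of $u_t$ are therefore independent and fair. The word $(s_{1-L},\dots,s_0)$ labels the interval of probability $2^{-L}$ containing $u_{1-L}$. Its indicator vector satisfies Lemma 2 with $\eta=2^{-L}$. Since $\mathcal D^{(q)}$ is shift invariant and $|Y|=1$, the error is at least $1-C_q(Y)$, and Eq. (3) applies. ∎

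### A.3 Covariance of innovation products

To prove Lemma 3, let $E_K=\prod_ie^i_{-k_i}$. We claim that for all real coefficients $a_K$,
$$
\mathbb E\Big[\Big(\sum_Ka_KE_K\Big)^2\,\Big|\,\mathcal F_{-L}\Big]\le\sum_Ka_K^2 . \tag{A2}
$$
We use induction on the number of factors, the case of no factors being trivial. Grouping the sets by their least element writes the sum as $\sum_ke^0_{-k}H_k$, where $H_k$ is $\mathcal F_{-k-1}$-measurable. For $k<k'$, conditioning on $\mathcal F_{-k-1}\supseteq\mathcal F_{-L}$ removes the cross term. Since $|e^0|\le1$, the left side of Eq. (A2) is at most $\sum_k\mathbb E[H_k^2\mid\mathcal F_{-L}]$. Each $H_k$ has the same form with one factor fewer, which proves the claim.

The vector $\binom L{q+1}^{-1/2}(E_K)_K$ has norm at most one. By Eq. (A2), it satisfies Lemma 2 with $\eta=\binom L{q+1}^{-1}$. Equation (3) gives the result. ∎

### A.4 Martingale approximation and the optimal constant

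We now prove Theorem 1. For families of functions indexed by $K$, put $\langle U,V\rangle_L=\operatorname{avg}_K\mathbb E[U_KV_K]$, with norm $\|\cdot\|_L$. For bounded $g$, the average of $\prod_{k\in K}g_{-k}$ differs uniformly by $O(1/L)$ from $(L^{-1}\sum_{k=0}^{L-1}g_{-k})^{q+1}$. The ergodic theorem therefore gives
$$
\operatorname{avg}_K\mathbb E\prod_{k\in K}g_{-k}\longrightarrow(\mathbb Eg)^{q+1}. \tag{A3}
$$
In particular, the family $Y=(Y_K)$ satisfies $\|Y\|_L\to1$.

**A test function.** Assume $\kappa>0$, and fix $0<\varepsilon<\sqrt\kappa/3$. Choose a finite-valued real function $s$ of $u_0$ with $\|s-f\|_2\le\varepsilon$, and use it to define $\mathcal F_t$. Reverse martingale convergence and the inclusion $\bigcap_t\mathcal F_t\subseteq\mathcal P$ give
$$
\lim_{J\to\infty}\|s-\mathbb E[s\mid\mathcal F_{-J}]\|_2\ge\|s-\mathbb E[s\mid\mathcal P]\|_2\ge\sqrt\kappa-\varepsilon .
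$$
Fix $J$ such that $v=s-\mathbb E[s\mid\mathcal F_{-J}]$ has norm at least $\sqrt\kappa-2\varepsilon$. Since $\mathbb E[sv]=\|v\|_2^2$,
$$
\frac{\mathbb E[fv]}{\|v\|_2}\ge\sqrt\kappa-3\varepsilon . \tag{A4}
$$
The bounded functions $e^{(j)}=\mathbb E[s_j\mid\mathcal F_0]-\mathbb E[s_j\mid\mathcal F_{-1}]$ have zero conditional mean given $\mathcal F_{-1}$. Telescoping gives $v=\sum_{j=0}^{J-1}e^{(j)}_{-j}$. None of these choices involves the encoding.

**Its products have vanishing capacity.** Let $V_K=\prod_{k\in K}v_{-k}$. Expanding gives
$$
V_K=\sum_{j_0,\dots,j_q=0}^{J-1}\ \prod_{i=0}^qe^{(j_i)}_{-(k_i+j_i)} .
$$
All but an $O(1/L)$ fraction of the sets $K$ have all gaps at least $J$. The exceptions contribute $O(1/L)$ to $\|\Pi_qV\|_L^2$, because $V_K$ is uniformly bounded.

For the other sets and fixed $(j_i)$, the ages $k_i+j_i$ increase strictly, are less than $L+J$, and determine $K$. After rescaling the $e^{(j)}$, Lemma 3 applies with window $L+J$ to each of the $J^{q+1}$ terms. Consequently,
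$$
\|\Pi_qV\|_L^2=O\left((r_L^q/L)^{1/(q+1)}\right)\longrightarrow0, \tag{A5}
$$
with a constant independent of the encoding.

**The lower bound.** Since $\Pi_q$ is self-adjoint,
$$
\langle Y,V\rangle_L\le\|Y-\Pi_qY\|_L\|V\|_L+\|Y\|_L\|\Pi_qV\|_L .
$$
By Eq. (A3), $\langle Y,V\rangle_L\to(\mathbb E[fv])^{q+1}$ and $\|V\|_L\to\|v\|_2^{q+1}$. Equations (A4) and (A5) now give
$$
\liminf_{L\to\infty}\mathcal E_q(L,r_L)\ge(\sqrt\kappa-3\varepsilon)^{2(q+1)} .
$$
Letting $\varepsilon\to0$ proves Eq. (4). When $\kappa=1$, the two further limits follow from $\|Y\|_L\to1$ and Pythagoras' theorem.

**Optimality.** Independent inputs give equality at $\kappa=1$. For $0<\kappa<1$, take independent fair signs $\sigma_t$, a further independent fair sign $p_0$, and $p_t=(-1)^tp_0$. Set
$$
u_t=\sqrt\kappa\,\sigma_t+\sqrt{1-\kappa}\,p_t .
$$
This source is ergodic, being a factor of the product of a Bernoulli shift and a two-cycle. Alternating averages of past inputs recover $p_0$, and hence $\sigma_0$. The periodic process is $\mathcal P$-measurable and $(\sigma_t)$ is independent of $\mathcal P$, so the source has the prescribed value of $\kappa$.

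Prepare the state $(|0\rangle+z|1\rangle)/\sqrt2$ with $z=(\sigma_t+i\sigma_tp_t)/\sqrt2$. Both $\sigma_t$ and $\sigma_tp_t$ then have weight one. In the expansion of $Y_K$, each product of periodic factors equals $\pm1$ or $\pm p_0$. If a term has between one and $q$ factors $\sigma_t$, this product can be absorbed into one of them, leaving weight at most $q$. The term with no such factor has weight at most two, because $p_0=\sigma_0\cdot\sigma_0p_0$. For $q\ge2$, only $\kappa^{(q+1)/2}\prod_{k\in K}\sigma_{-k}$ remains. Hence $\mathcal E_q(L,1)\le\kappa^{q+1}$. ∎

### A.5 Entropy rates and interpolation

**Theorem 2(a).** Fix $\varepsilon>0$, and put $\eta=e^{-L(h-\varepsilon)}$ and $p(a)=P(W=a\mid\mathcal F_{-L})$. Let $Y$ be the indicator vector of $W$, replaced by zero when $p(W)>\eta$. The matrix $\mathbb E[YY^\top\mid\mathcal F_{-L}]$ is diagonal, with entries at most $\eta$.

By the chain rule, $-\log p(W)$ is a sum of $L$ shifts of the information function $-\log P(s_0\mid\mathcal F_{-1})$, whose mean is $h$. The ergodic theorem gives $P(p(W)>\eta)\to0$. Projection is a contraction, so $C_{q_L}(Y)-C_{q_L,L}\to0$.

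Apply Eq. (2) with $\tau=x^{q_L}/\eta$, and use $\log(1+\tau)\ge\log\tau$. This gives
$$
C_{q_L}(Y)\left[L(h-\varepsilon)+q_L\log x\right]\le L\log Z(x)+\log2 .
$$
Divide by $L$, pass to a subsequence attaining $c$, and let $\varepsilon\to0$. We obtain $ch\le\log Z(x)-c\gamma\log x$ for every $x$, which is Eq. (5). ∎

**Theorem 2(b).** For a SNAP encoding, the generators are continuous functions on $I$. Normally ordered moments determine a state of finite Fock support, so some generator is nonconstant. Its powers are linearly independent, and hence $Z(x)\to\infty$ as $x\to1$.

We first put the basis of Appendix A.1 into Newton form. Suppose that nodes $z_0,\dots,z_{j-1}\in I$ have been chosen. Subtract a combination of $g^0,\dots,g^{j-1}$ from $g^j$ so that it vanishes at these nodes. The result is nonzero, so we can choose $z_j$ and rescale to get $g^j(z_j)=1$. Inductively, the nodes are distinct, $g^j\in\mathcal A_{n_j}$, and
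$$
g^j(z_j)=1,\qquad g^j(z_i)=0\quad(i<j). \tag{A6}
$$

The concave function $G$ is continuous on $(0,\infty)$. Choose $0<\gamma_1<\gamma_2<\gamma$ with $G(\gamma_1)>h_0$. Under the probabilities $x^{n_j}/Z(x)$, the mean weight is $xZ'(x)/Z(x)$. This mean is continuous in $x$, tends to zero as $x\to0$, and is unbounded because $\log Z(x)\to\infty$. Fix $x$ for which it lies strictly between $\gamma_1$ and $\gamma_2$.

Let $\mathcal B$ be the finite set of index words of length $\ell$ whose total weight lies in $[\gamma_1\ell,\gamma_2\ell]$. For large $\ell$, the law of large numbers gives $\mathcal B$ probability at least $1/2$ under independent sampling. Each of its words has probability at most $x^{\gamma_1\ell}Z(x)^{-\ell}\le e^{-\ell G(\gamma_1)}$. We can therefore fix $\ell$ with $\ell^{-1}\log|\mathcal B|>h_0$.

Concatenate independent uniform words from $\mathcal B$, apply a uniform offset in $\{0,\dots,\ell-1\}$, and replace each index $j$ by $z_j$. The resulting source is a factor of a tower of height $\ell$ over a Bernoulli shift, so it is stationary and ergodic. The offset carries only $\log\ell$ of entropy, so the entropy rate is $\ell^{-1}\log|\mathcal B|$.

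A window of length $L$ meets at most $L/\ell+2$ blocks. Every index word that occurs in it thus has weight at most $\gamma_2(L+2\ell)$, which is at most $\lfloor\gamma L\rfloor$ for large $L$. For two such words $\boldsymbol j$ and $\boldsymbol i$, consider the matrix entry $\prod_kg^{j_k}(z_{i_k})$. By Eq. (A6), it equals one for $\boldsymbol i=\boldsymbol j$ and vanishes unless $i_k\ge j_k$ for all $k$. The matrix is triangular in lexicographic order and hence invertible. The products $\prod_kg^{j_k}(u_{-k})$ therefore span all functions of the window. Each is a delay-line readout of order at most $\lfloor\gamma L\rfloor$. ∎

**Corollary 2.** Necessity follows from Theorem 2(a). For sufficiency, let $h=0$. The Shannon–McMillan theorem provides sets of at most $e^{\varepsilon_LL}$ words with total probability tending to one, where $\varepsilon_L\to0$. We may assume $\varepsilon_LL\to\infty$.

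The generators separate the letters. Products of affine functions of them therefore represent each letter indicator on the alphabet, with weight at most some fixed $n_*$.

We use the following consequence of small-error quantum search [19]. For $2^{-L}\le\delta\le1/3$, a real polynomial of degree $O(\sqrt{L\log(1/\delta)})$ approximates the AND function within $\delta$ at every point of $\{0,1\}^L$. Take $\delta=e^{-\varepsilon_LL}$, and substitute the letter indicators of a word $a$. This approximates $\mathbf 1_{\{W=a\}}$ within $\delta$ at weight $q_L=O(n_*L\sqrt{\varepsilon_L})=o(L)$. Using these readouts for the typical words and zero for the others gives
$$
1-C_{q_L,L}=\sum_a\big\|(1-\Pi_{q_L})\mathbf 1_{\{W=a\}}\big\|_2^2\le e^{\varepsilon_LL}\delta^2+o(1)\longrightarrow0 .
$$
∎
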